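\documentclass{article}
\usepackage[margin=30truemm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}

\title{On the Paley RIP and Paley graph extractor:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic residues modulo a prime $p\equiv 1\pmod 4$ give a candidate RIP matrix, the Paley ETF, and a candidate $2$-source extractor, the Paley graph extractor. A theorem of Satake says that if the former breaks the square-root bottleneck with a polynomially small RIP constant, then the latter breaks the half barrier for min-entropy. Its proof uses Karatsuba's estimate for double character sums, and hence Weil's bound.

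We prove this theorem by averaging over subsets and applying the polarization identity. No character sum estimate is needed; number theory enters only through the Gauss sum that gives the Gram matrix of the frame. The same argument improves the exponent for large sets from $0.05\varepsilon^2$ to more than $\varepsilon/2$.
\end{abstract}

\section{Introduction}

This note gives a short proof of Satake's theorem \cite[Theorem 18]{S2024}, which links a question in compressed sensing to one in randomness extraction. We first recall the two questions.

\subsection{RIP matrices}

The following condition is a standard tool for guaranteeing sparse recovery \cite{Ca2008}.

\begin{definition}[Restricted isometry property]
Let $K\le M\le N$ and $0\le\delta<1$. A complex $M\times N$ matrix $\Phi$ has the \emph{$(K,\delta)$-RIP} if
\[
\bigl|\,\|\Phi\bz\|^2-\|\bz\|^2\bigr|\le\delta\|\bz\|^2
\]
whenever $\bz$ has at most $K$ non-zero entries, the norm being Euclidean. The least $\delta\ge0$ for which this inequality holds is the \emph{RIP constant} $\delta_K$.
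\end{definition}

Arguments based on coherence stop at $K=O(\sqrt M)$, the \emph{square-root bottleneck}. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK2011} gave the first explicit matrices beyond it, and K\"ummerle and Mixon \cite{KM2026} recently reached $K=M^{2/3-o(1)}$. Bandeira, Fickus, Mixon and Wong \cite{BFMW2013} conjectured that the Paley equiangular tight frame (ETF) $\Phi_p$ allows $K$ as large as $p$ divided by a power of $\log p$. Bandeira, Mixon and Moreira \cite{BMM2017} showed that a conjectured character sum estimate takes $\Phi_p$ past the bottleneck, and that the resulting RIP bounds the clique number of the Paley graph.

\subsection{Randomness extractors}

A random variable, or \emph{source}, has \emph{min-entropy} at least $h$ if it takes each value with probability at most $2^{-h}$.

\begin{definition}[$2$-source extractor]
Let $\Omega$ be a finite set. A map $\Ext:\Omega\times\Omega\to\{0,1\}$ is a \emph{$2$-source $(h,\eta)$-extractor} if $|\Pr[\Ext(X,Y)=1]-1/2|\le\eta$ for all independent sources $X,Y$ on $\Omega$ of min-entropy at least $h$.
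\end{definition}

Take $\Omega=\F_p$ and $n=\lceil\log_2p\rceil$. Chor and Goldreich \cite{CG1988} proved that the Paley graph extractor $\Ext_p$ has error exponentially small in $n$ at min-entropy $\alpha n$ when $\alpha>1/2$, and they conjectured this for every $\alpha>0$. The threshold $\alpha=1/2$ is called the \emph{half barrier}. Below it, Cochrane \cite{Co2026} recently proved that a double character sum over two sets of size at least $10p^{2/5}$ cannot attain the trivial bound, and that the Paley graph has clique number $O(p^{2/5})$. Those results are unconditional, but they do not supply the power saving needed for extraction.

\subsection{Main results}

We reprove both main results of \cite{S2024} from one inequality, Theorem~\ref{thm-key}.

\begin{itemize}
\item \emph{If $\Phi_p$ has the $(p^{1/2+\varepsilon},p^{-\tau})$-RIP, then double character sums have a power saving below the square-root threshold, and $\Ext_p$ breaks the half barrier (Theorem~\ref{thm-main}, Corollary~\ref{cor-ext}).}
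\item \emph{The conjectured bound on the RIP constants of $\Phi_p$ implies the conjecture of Chor and Goldreich for $p\equiv1\pmod4$ (Corollary~\ref{cor-second}).}
\end{itemize}

The only earlier proof of the first result known to us is the original one, which consists of two separate arguments. Sets of size at most $p^{1/2+\varepsilon}$ are handled by applying the RIP to $S\cup T$, $S\setminus T$ and $T\setminus S$. Larger sets are handled by Karatsuba's estimate \cite{K2008}, a high-moment argument that rests on Weil's bound. Our observation is that large sets need no argument of their own. The mean of a matrix over a large rectangle is an average of its means over small rectangles, and polarization bounds the latter well enough even when the two sides have very different lengths.

Both tools are standard. Polarization is the usual way to pass from the RIP to restricted orthogonality; see Cand\`es and Tao \cite{CT2005}, Cand\`es \cite{Ca2008} and, for overlapping supports, \cite[Chapter 6]{FR2013}. The resulting bound for indicators of disjoint sets is the flat RIP of \cite{BDFKK2011} (see \cite[Section 3]{BFMW2013}), which \cite{BMM2017} used in the direction opposite to ours. The averaging is the idea behind the reduction to flat sources in \cite{CG1988}. What we add is that these two steps alone prove the whole theorem.

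Section~\ref{sect-prelim} fixes notation and computes the Gram matrix. Section~\ref{sect-main} states the first result, Section~\ref{sect-proof} proves it, and Section~\ref{sect-second} derives the second.

\section{Preliminaries}
\label{sect-prelim}

Throughout, $p\equiv1\pmod4$ is prime, $Q_p$ is the set of non-zero squares in $\F_p$, and $\psi(x)=\exp(2\pi ix/p)$. We write $\chi$ for the quadratic character of $\F_p$, with $\chi(0)=0$. Since $\chi(-1)=1$, the real matrix
\[
A=\bigl(\chi(s-t)\bigr)_{s,t\in\F_p}
\]
is symmetric. The one result we quote is Gauss's evaluation (see \cite[Chapter 5]{LN1994})
\begin{equation}
\label{eq-gauss}
\sum_{x\in\F_p}\psi(cx^2)=\chi(c)\sqrt p\qquad(c\in\F_p,\ c\ne0).
\end{equation}

\begin{definition}[Paley ETF, see \cite{BMM2017,S2024}]
The $(p+1)/2\times(p+1)$ matrix $\Phi_p$ has rows indexed by $\{0\}\cup Q_p$. For each $s\in\F_p$ it has a column $\phi_s$, with entry $1/\sqrt p$ in row $0$ and entry $\sqrt{2/p}\,\psi(rs)$ in row $r\in Q_p$. Its last column is $(1,0,\dots,0)^T$.
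\end{definition}

The last column will not be used. When we apply $\Phi_p$ to a vector indexed by $\F_p$, we append a zero to that vector.

\begin{lemma}
\label{lem-gram}
Every real vector $\bz$ indexed by $\F_p$ satisfies
\[
\bz^TA\bz=\sqrt p\,\bigl(\|\Phi_p\bz\|^2-\|\bz\|^2\bigr).
\]
\end{lemma}

\begin{proof}
This is the usual Gram matrix computation, as in \cite{BMM2017}. Each $r\in Q_p$ has two square roots, so
\[
\langle\phi_s,\phi_t\rangle=\frac1p+\frac2p\sum_{r\in Q_p}\psi\bigl((s-t)r\bigr)=\frac1p\sum_{x\in\F_p}\psi\bigl((s-t)x^2\bigr).
\]
This equals $1$ if $s=t$, and by \eqref{eq-gauss} it equals $\chi(s-t)/\sqrt p$ otherwise. Now expand $\|\Phi_p\bz\|^2=\sum_{s,t}z_sz_t\langle\phi_s,\phi_t\rangle$.
\end{proof}

\begin{definition}[Paley graph extractor, \cite{CG1988}]
For $x,y\in\F_p$, set $\Ext_p(x,y)=1$ if $x-y\in\{0\}\cup Q_p$, and $\Ext_p(x,y)=0$ otherwise.
\end{definition}

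\begin{definition}[cf.\ {\cite[Definition 14]{S2024}}]
The \emph{bias} of a pair of non-empty sets $S,T\subset\F_p$ is
\[
B(S,T)=\frac1{|S||T|}\sum_{s\in S,\,t\in T}\chi(s-t).
\]
The property $\mathcal P(\alpha,\beta)$ asserts that $|B(S,T)|\le Cp^{-\beta}$ whenever $|S|,|T|>p^\alpha$, where $C$ is a constant independent of $p$, $S$ and $T$.
\end{definition}

\section{The first main result}
\label{sect-main}

We prove Satake's theorem in the following form.

\begin{theorem}
\label{thm-main}
Let $\varepsilon>0$ and $0<\gamma<\tau$, and assume that $\Phi_p$ has the $(p^{1/2+\varepsilon},p^{-\tau})$-RIP. Then all $S,T\subset\F_p$ with $|S|,|T|>p^{1/2-\tau+\gamma}$ satisfy
\begin{equation}
\label{eq-all}
|B(S,T)|\le4p^{-\gamma},
\end{equation}
so $\mathcal P(1/2-\tau+\gamma,\gamma)$ holds. If in addition $|S|>p^{1/2+\varepsilon}$ or $|T|>p^{1/2+\varepsilon}$, then
\begin{equation}
\label{eq-large}
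|B(S,T)|\le4p^{-(\varepsilon+\tau+\gamma)/2}\le4p^{-0.05\varepsilon^2}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 18 of \cite{S2024} has the same hypotheses. It asserts $\mathcal P(1/2-\tau+\gamma,\beta)$, with $\beta=\gamma$ when both sets have size at most $p^{1/2+\varepsilon}$ and $\beta=0.05\varepsilon^2$ otherwise. Theorem~\ref{thm-main} gives both cases, with $C=4$ and for every $p$. In the second case the larger exponent also absorbs the factor $4$ once $p$ is large in terms of $\varepsilon$.
\end{remark}

The consequence for extraction \cite[Corollary 21]{S2024} comes with the same explicit error.

\begin{corollary}
\label{cor-ext}
Under the hypotheses of Theorem~\ref{thm-main}, put $\alpha=1/2-\tau+\gamma$. Then $0<\alpha<1/2$, and $\Ext_p$ is a $2$-source $(\alpha n,4p^{-\gamma})$-extractor.
\end{corollary}

\section{Proof of Theorem~\ref{thm-main}}
\label{sect-proof}

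We use the following inequality. The sets in it may overlap, and there is no upper bound on their sizes.

\begin{theorem}
\label{thm-key}
Assume that $\Phi_p$ has the $(K,\delta)$-RIP, and let $a,b$ be positive integers with $a+b\le K$. Then all $S,T\subset\F_p$ with $|S|\ge a$ and $|T|\ge b$ satisfy
\[
|B(S,T)|\le\frac{\delta\sqrt p}{\sqrt{ab}}.
\]
\end{theorem}

Theorem~\ref{thm-main} amounts to two choices of $(a,b)$.

\begin{proof}[Proof of Theorem~\ref{thm-main}]
Put $K=p^{1/2+\varepsilon}$, $L=p^{1/2-\tau+\gamma}$, $k=\lceil K/4\rceil$ and $\ell=\lceil L/4\rceil$. Since $L<K$ and $K>2$, we have $1\le\ell\le k\le K/2$. Theorem~\ref{thm-key} with $(a,b)=(\ell,\ell)$ gives
\[
|B(S,T)|\le\frac{4p^{1/2-\tau}}{L}=4p^{-\gamma}.
\]
If one of the sets has more than $K$ elements, we may take $(a,b)=(k,\ell)$ or $(\ell,k)$ instead, which gives
\[
|B(S,T)|\le\frac{4p^{1/2-\tau}}{\sqrt{KL}}=4p^{-(\varepsilon+\tau+\gamma)/2}.
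\]
In this case $K<p$, so $\varepsilon<1/2$ and $\varepsilon/2>0.05\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-key}]
Choose an $a$-element subset $S'\subset S$ and a $b$-element subset $T'\subset T$, uniformly and independently. Each pair in $S\times T$ lies in $S'\times T'$ with probability $ab/(|S||T|)$, so $B(S,T)=\E\,B(S',T')$. It therefore suffices to treat the case $|S|=a$, $|T|=b$.

Consider the normalized indicator vectors $\bx=\mathbf 1_S/\sqrt a$ and $\by=\mathbf 1_T/\sqrt b$, which have norm $1$. Each of $\bx\pm\by$ has at most $a+b\le K$ non-zero entries. By the symmetry of $A$, Lemma~\ref{lem-gram} and the RIP,
\begin{align*}
4\sqrt{ab}\,|B(S,T)|=4|\bx^TA\by|
&=\bigl|(\bx+\by)^TA(\bx+\by)-(\bx-\by)^TA(\bx-\by)\bigr|\\
&\le\delta\sqrt p\,\bigl(\|\bx+\by\|^2+\|\bx-\by\|^2\bigr)=4\delta\sqrt p.\qedhere
\end{align*}
\end{proof}

This finishes the proof of Theorem~\ref{thm-main}.

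\begin{remark}
The argument also avoids two repairable slips in the treatment of small sets in \cite{S2024}. The identity (4.1) there needs correction, since for disjoint $S$ and $T$ its right side is twice its left side. Also, the RIP is applied there to $S\cup T$, which may have more than $p^{1/2+\varepsilon}$ elements.
\end{remark}

For the corollaries we pass from sets to sources by the reduction of Chor and Goldreich \cite{CG1988}, whose proof we include.

\begin{lemma}
\label{lem-sources}
Assume that $\Phi_p$ has the $(K,\delta)$-RIP, and let $a$ be a positive integer with $2a\le K$. Then $\delta\sqrt p\ge1$, and $\Ext_p$ is a $2$-source $(\log_2a,\ \delta\sqrt p/a)$-extractor.
\end{lemma}

\begin{proof}
Theorem~\ref{thm-key} for the sets $\{1\}$ and $\{0\}$ gives $\delta\sqrt p\ge1$.

The distributions on $\F_p$ with all probabilities at most $1/a$ form a polytope. A vertex cannot have two coordinates strictly between $0$ and $1/a$, as mass could be moved between them in either direction. Nor can it have exactly one, as the coordinates sum to $1$ and $a$ is an integer. Hence every such distribution is a convex combination of uniform distributions on $a$-element sets.

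Let $X,Y$ be independent sources of min-entropy at least $\log_2a$. By the above, $\E\chi(X-Y)$ is a convex combination of biases $B(S,T)$ with $|S|=|T|=a$. Since $\Pr[X=Y]\le1/a$, Theorem~\ref{thm-key} yields
\[
\Bigl|\Pr[\Ext_p(X,Y)=1]-\frac12\Bigr|
=\frac12\bigl|\E\chi(X-Y)+\Pr[X=Y]\bigr|
\le\frac{\delta\sqrt p+1}{2a}\le\frac{\delta\sqrt p}{a}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-ext}]
Apply Lemma~\ref{lem-sources} with $a=\ell=\lceil p^\alpha/4\rceil$. Its first assertion gives $\tau\le1/2$, so $0<\alpha<1/2$. Thus $p^\alpha>1$ and $a\le p^\alpha\le2^{\alpha n}$. The error is at most $p^{1/2-\tau}/a\le4p^{-\gamma}$.
\end{proof}

\section{The RIP constant of \texorpdfstring{$\Phi_p$}{the Paley ETF} and the second main result}
\label{sect-second}

The second result of \cite{S2024} assumes the following quantitative form of the conjecture of \cite{BFMW2013}.

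\begin{conjecture}[as stated in {\cite[Conjecture 29]{S2024}}]
\label{conj-rip}
The RIP constants of $\Phi_p$ satisfy
\[
\delta_K=O\Bigl(\sqrt{K/p}\,\log K\log p\Bigr).
\]
\end{conjecture}

Theorem~\ref{thm-key} does not require $K>\sqrt p$, so we can apply it directly at the scale $p^\alpha$. This recovers \cite[Corollaries 30 and 31]{S2024} with an explicit exponent.

\begin{corollary}
\label{cor-second}
Assume Conjecture~\ref{conj-rip}, and fix $0<\alpha<1$ and $0<\beta<\alpha/2$. For all sufficiently large primes $p\equiv1\pmod4$, the property $\mathcal P(\alpha,\beta)$ holds with $C=1$, and $\Ext_p$ is a $2$-source $(\alpha n,p^{-\beta})$-extractor.
\end{corollary}

\begin{proof}
Put $a=b=\lfloor p^\alpha\rfloor$ and $K=2a$. For large $p$ we have $K\le(p+1)/2$ and $\delta_K<1$. Moreover
\[
\frac{\delta_K\sqrt p}{a}=O\bigl(p^{-\alpha/2}\log^2p\bigr),
\]
which is at most $p^{-\beta}$ for large $p$. Since $a\le p^\alpha\le2^{\alpha n}$, the two claims follow from Theorem~\ref{thm-key} and Lemma~\ref{lem-sources}.
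\end{proof}

\end{document}
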